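# Unbiased Multilevel Monte Carlo for intractable functions: lower bounds and a coupling threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Wang (2022) estimate $g(\mathbb E[H])$ without bias, at finite variance and finite expected cost, when $H$ comes from unbiased MCMC and $g$ can be evaluated exactly. We ask whether $g$ can also be replaced by an unbiased estimator. If its evaluations carry independent Gaussian errors, it cannot. No adaptive algorithm has all three properties for all Gaussian $H$ and all $g$ in a Hölder ball of order $s>1$, or even in a ball of functions analytic in a strip.

For these classes we determine, up to constants, the worst-case expected number of queries needed for variance $\varepsilon^2$ and bias $b\le\varepsilon\le1$. We assume inputs of bounded variance, and a concave bound $v(h)$ on the variance of the difference of two coupled evaluations at distance $h$. Without coupling and with $\varepsilon=1$, the cost as $b\to0$ has order $(\log\log(1/b))^2$ in the Hölder case and $(\log^*(1/b))^2$ in the analytic case. Exact unbiasedness at finite variance and cost is possible if and only if an explicit series in $v$ converges. For Hölder balls and $v(h)\asymp(\log\log(1/h))^{-\gamma}$, the condition is $\gamma>2$.

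## 1 Introduction

Unbiased estimators are valued as building blocks, since the output of one can often serve as the input of another. The basic task of this kind is to estimate $g(\mu)$, where $\mu=\mathbb E_\pi[f]$ is available only through unbiased estimates $H$. In many problems, however, the function $g$ is as intractable as $\mu$.

**Example 1 (Two-stage inference).** A posterior mean $\mu$ from one model is used as a parameter of a second model with posterior $\pi'_x$. The target is $g(\mu)$ with $g(x)=\mathbb E_{\pi'_x}[\phi]$. Each value of $g$ requires its own MCMC run.

**Example 2 (Normalizing constants).** Let $Z(x)$ be a partition function and let $g(x)=Z(x)/Z(0)$. We may want this ratio at a parameter that is itself an expectation.

**Example 3 (Centered statistics).** The probability $\mathbb P_\pi(X\le\mathbb E_\pi[X])$ equals $g(\mu)$, where $g$ is the distribution function of $\pi$. Here $g$ may be smooth, while its natural estimators are step functions.

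In each example one works with a random variable $G(x)$ satisfying $\mathbb E[G(x)]=g(x)$. The values $G(x)$ and $G(y)$ may be independent, or they may be coupled by shared random numbers. Existing methods cover two situations.

- (Case 1: Exact $g$.) The randomized Multilevel Monte Carlo (MLMC) method (McLeish 2011; Rhee and Glynn 2015), which builds on Giles (2008), was applied to functions of expectations by Blanchet and Glynn (2015) and Blanchet, Glynn and Pei (2019). Wang and Wang (2022) feed it with the unbiased MCMC estimator of Jacob, O'Leary and Atchadé (2020). Under moment conditions, they obtain finite variance and finite expected cost when $g$ has a Hölder continuous gradient near $\mu$.
- (Case 2: Random $G$ with smooth realizations.) Random outer functions are treated by Blanchet et al. (2017), Goda and Kitade (2023) and Syed and Wang (2023). Their finite-variance results use the smoothness of each realization.

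With independent errors, one can still average $2^n$ evaluations at level $n$ of the antithetic scheme. The level variance is then of order $2^{-n}$, which is the critical case of MLMC. The usual calculation gives variance $\varepsilon^2$ and bias $b$ at cost $O(\varepsilon^{-2}\log^2(2\varepsilon/b))$; see Asi et al. (2021) for a bound of this type in stochastic optimization. This calculation does not tell us whether another algorithm could reach $b=0$.

We settle this question, and find the whole tradeoff, in the model where $H$ and $G$ are black boxes of bounded variance. Let $v(h)$ be a concave bound on the variance of $G(x)-G(y)$ at distance $h$. Let $g$ range over a class in which smoothing at frequency $\omega$ leaves an error of order $1/\rho(\omega)$, where $\rho(\omega)\ge\omega^{1+\alpha}$ for some $\alpha>0$. Assume that the class contains the corresponding cosine series. Define

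$$
\lambda_0=2/\varepsilon,\qquad \lambda_{k+1}=\rho(\lambda_k),\qquad
\Lambda(\varepsilon,b)=1+\sum_{k\ge0:\ \lambda_k\le 2/b}\sqrt{v(1/\lambda_k)}. \tag{1}
$$

Theorem 1 shows that the optimal worst-case expected cost has order $\varepsilon^{-2}\Lambda(\varepsilon,b)^2$ for all $0\le b\le\varepsilon\le1$. Thus $\log(1/b)$ is replaced by the number of times $\rho$ must be iterated to reach $1/b$, with each iteration weighted by the quality of the coupling. When the series diverges, Theorem 2 shows that every algorithm fails on a generic member of an explicit Gaussian family: it is biased, or has infinite variance, or has infinite expected cost.

Classical nonexistence theorems for unbiased estimators concern singular or nondifferentiable functionals (Liu and Brown 1993; Hirano and Porter 2012), or impose nonnegativity (Jacob and Thiery 2015). Here $g$ can be analytic, the output is unconstrained, and the biased plug-in estimator has the canonical cost $O(\varepsilon^{-2})$. Our lower bound is a multiscale form of the sequential information inequality of Wolfowitz (1947). The closest recent work we know is Nguyen (2027). It adds sampling requirements across scales to prove lower bounds for nested simulation, finds $\log\log$ factors for specially constructed convex penalties, and gives criteria for estimating those penalties without bias. The outer function there is known, whereas our obstruction comes from the noise in $g$.

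Section 2 fixes the model and explains the obstruction in its simplest form. Section 3 gives the estimator, the hard instances and the theorems. Section 4 contains examples, and Section 5 lists open questions. The two key lemmas are proved in the Appendix.

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm. For $j=0,1,2$, the symbol $\nabla^j u$ denotes the function $u$, its gradient and its Hessian. The iterated logarithm $\log^*x$ is the number of applications of $\log$ needed to bring $x$ to at most $1$. We set $2/0=\infty$. Constants implied by $\lesssim$ and $\asymp$ depend only on the dimension $m$ and the function class, and not on $v$, $\varepsilon$ or $b$.

Fix a real, even Schwartz function $K$ on $\mathbb R^m$ whose Fourier transform $\hat K(z)=\int K(x)e^{-iz\cdot x}dx$ equals $1$ for $\|z\|\le1$ and $0$ for $\|z\|\ge2$. Put $K_\omega(x)=\omega^mK(\omega x)$ and $g_\omega=K_\omega*g$.

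## 2 A Simple Inequality: why unbiased estimators do not compose

Let $H_1,H_2,\dots$ be i.i.d. in $\mathbb R^m$ with mean $\mu$. Independently, let $G_1,G_2,\dots$ be i.i.d. random fields with mean function $g$. A field is specified by its finite-dimensional laws, which are assumed measurable in the points. In particular, its values at distinct points may be independent.

A *query* either draws a new $H_i$ or evaluates any copy $G_i$ at any point. An *estimator* chooses queries by measurable rules, using a random seed and all earlier answers. It stops after $N\ge1$ queries and returns $W$. Its cost is $\mathbb E[N]$.

For laws $P,Q$ with densities $p,q$, the Cauchy–Schwarz inequality and the bound $\int(\sqrt p-\sqrt q)^2\le \mathrm{KL}(P\|Q)$ give

$$
(\mathbb E_PW-\mathbb E_QW)^2\le2\,(\mathbb E_PW^2+\mathbb E_QW^2)\,\mathrm{KL}(P\|Q). \tag{2}
$$

Inequalities of this kind are standard; see Derumigny and Schmidt-Hieber (2023). Here (2) forces an unbiased estimator to evaluate $G$ exactly at the unknown point $\mu$.

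**Proposition 1.** *Let $m=1$ and $H\sim\mathsf N(\mu,1)$, and let all evaluations have independent $\mathsf N(0,1)$ errors. Fix $V\in(0,\infty)$. Suppose that for every $\mu\in[0,1]$, every finite linear combination $\psi$ of sines and cosines, and all sufficiently small $t\ge0$, an estimator stops almost surely and is unbiased with variance at most $V$ when $g=t\psi$. Then its cost at $g=0$ is infinite for all but countably many $\mu\in[0,1]$.*

*Proof.* Suppose the cost is finite at $\mu$ and $g=0$. Let $\nu(A)$ be the expected number of evaluations in the set $A$ at this instance, so that $\nu$ is a finite measure. The divergence between the transcripts under $g=0$ and $g=t\psi$ is $\frac{t^2}2\int\psi^2d\nu$. Applying (2) and letting $t\to0$ gives

$$\psi(\mu)^2\le2V\int\psi^2\,d\nu .$$

Take $\psi(x)=[\cos(x-\mu)\cos(\sqrt2(x-\mu))]^n$ and let $n\to\infty$. Dominated convergence yields $\nu(\{\mu\})\ge1/(2V)$.

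So at some fixed step, the point $\mu$ is queried with positive probability. The laws of a fixed number of steps under different means are equivalent. Hence the point $\mu$ is also queried with positive probability when the true mean is $0$. Only countably many points have this property. ∎

The rest of the paper quantifies this argument, removes the uniform variance bound, and allows coupled errors.

## 3 Estimators for intractable functions of expectation

### 3.1 Constructing the estimator

The estimator uses $v$, $\rho$, $\alpha$ and a constant $M$ with $\|g-g_\omega\|_\infty\le M/\rho(\omega)$. The formal assumptions are in Section 3.3.

The idea is as follows. About $\omega^2$ draws of $H$ locate $\mu$ well enough to debias $g_\omega(\mu)$. The remainder has size $1/\rho(\omega)$, so it only needs to be examined with probability about $\rho(\omega)^{-2}$. On that event we can afford $\rho(\omega)^2$ draws, which takes us to frequency $\rho(\omega)$ in a single level.

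The individual ingredients are known: smoothing within MLMC (Giles, Nagapetyan and Ritter 2015), kernel estimates of derivatives from noisy values (Polyak and Tsybakov 1990), the median of means (Nemirovsky and Yudin 1983), and the classical one-step correction. The gain comes from the spacing of the levels.

**Levels.** Set

$$
\kappa_0=2/\varepsilon,\qquad \kappa_{k+1}=\rho(\kappa_k)^{(1+\alpha/2)/(1+\alpha)},\qquad r_k=\lceil\kappa_k^2\rceil .
$$

Since $\rho(\omega)\ge\omega^{1+\alpha}$ and $(1+\alpha/2)^2\ge1+\alpha$, we have

$$
\kappa_{k+1}\ge\kappa_k^{1+\alpha/2},\qquad \kappa_{k+1}/\rho(\kappa_k)\le\kappa_k^{-\alpha/2},\qquad \kappa_{k+2}\ge\rho(\kappa_k). \tag{3}
$$

Let $k_*$ be the least $k$ with $M/\rho(\kappa_k)\le b$, and let $k_*=\infty$ if $b=0$. Put $d_0=g_{\kappa_0}$ and $w_0=1$. For $k\ge1$, put

$$
d_k=g_{\kappa_k}-g_{\kappa_{k-1}},\qquad w_k=\sqrt{v(1/\kappa_{k-1})}+\kappa_{k-1}^{-\alpha/2}.
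$$

**Derivatives.** Draw $\zeta$ from the density $q(t)\propto(1+\|t\|)^{-m-1}$, take a fresh copy of $G$, and set

$$
Q_j(x,\omega)=\omega^j\,\frac{(\nabla^jK)(\zeta)}{q(\zeta)}\,\big(G(x-\zeta/\omega)-G(x)\big),\qquad j=0,1,2.
$$

For $k\ge1$, let $D_{k,j}(x)$ be the average of $r_k$ independent copies of $Q_j(x,\kappa_k)-Q_j(x,\kappa_{k-1})$. For $k=0$, average $r_0$ copies of $Q_j(x,\kappa_0)+\mathbf 1\{j=0\}G(x)$ instead.

**Differences.** Let $B_n$ be the mean of $n$ fresh draws of $H$. Let $A_n$ be the coordinatewise median of five fresh means of this kind. With $n=r_k$, set

$$
\Delta_{k,0}=D_{k,0}(A_n)+D_{k,1}(A_n)^\top(B_n-A_n).
$$

For $l\ge1$, let $n=2^lr_k$, draw $U\sim\mathsf U[0,1]$, and set

$$
X=A_{n/2}+U(A_n-A_{n/2}),\qquad \Delta_{k,l}=(A_n-A_{n/2})^\top D_{k,2}(X)\,(B_n-X).
$$

Generating $\Delta_{k,l}$ takes $O(2^lr_k)$ queries.

> **Algorithm 1.**
>
> 1. Sample $(k,l)\ne(0,0)$, with $0\le k\le k_*$ and $l\ge0$, with probability $p_{k,l}\propto w_k2^{-3l/2}r_0/r_k$.
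> 2. Generate $\Delta_{0,0}$ and $\Delta_{k,l}$ independently.
>
> **Return:** $W=\Delta_{0,0}+\Delta_{k,l}/p_{k,l}$.

### 3.2 Constructing the hard instances

We describe the instances for $m=1$. For $m>1$, let the other coordinates of $H$ vanish and let $G$ depend only on the first coordinate.

**Noise.** A bounded, concave, nondecreasing function $v$ with $v(0)=0$ can be written as

$$
v(h)=\int_{[0,\infty)}\min\{1,h/L\}\,F(dL),\qquad h>0, \tag{4}
$$

where $F=v(0+)\delta_0-L\,dv'(L)$ is a nonnegative measure of total mass $v(\infty)$. Let $\xi$ be the centered stationary Gaussian field with covariance

$$
\mathbb E[\xi(x)\xi(y)]=\frac14\int\Big(1-\frac{|x-y|}L\Big)_+F(dL), \tag{5}
$$

where the integrand at $L=0$ is $\mathbf 1\{x=y\}$. Then

$$\mathsf{Var}\,\xi(x)=v(\infty)/4,\qquad \mathsf{Var}(\xi(x)-\xi(y))=v(|x-y|)/2.$$

If $v=4$ on $(0,\infty)$, the values of $\xi$ are independent $\mathsf N(0,1)$ variables. A *Gaussian instance* has $H\sim\mathsf N(\mu,1)$ and $G=g+\xi$.

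**Functions.** Let $J$ be the least integer with $(1+\alpha)^{J-1}\ge16$. Put $\omega_k=\lambda_{J(k+k_0)}$ for $k\ge0$, where $k_0$ depends only on $\alpha$ and $M$ and is large enough that $\omega_0\ge4M$. Then

$$
\omega_{k+1}\ge\rho(\omega_k)^{16}\ge\omega_k^{16}. \tag{6}
$$

Set $a_k=\rho(\omega_k)^{-2}$ and $F_k=F([0,1/\omega_k])$. We use the Gaussian instances with

$$
(\mu,\theta)\in\Theta_\varepsilon=[0,1]\times\prod_{k\ge1}[0,a_k],\qquad g^\theta(x)=\sum_{k\ge1}\theta_k\cos(\omega_kx).
$$

With the product topology, $\Theta_\varepsilon$ is compact and metrizable. By (6),

$$
\|g^\theta\|_\infty\le\sum_{k\ge1}\theta_k\rho(\omega_k)\le\sum_{k\ge1}\frac1{\omega_k}\le\frac1{\omega_0}\le\min\{1/M,\varepsilon\}. \tag{7}
$$

### 3.3 Theoretical results

The function $g$ ranges over a class $\mathcal G$ of continuous functions on $\mathbb R^m$. The first two assumptions concern the inputs, and the last two concern $\mathcal G$.

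**Assumption 3.1 (Moment).** $\mathbb E\|H-\mu\|^2\le1$, and $\mathsf{Var}\,G(x)\le1$ for all $x$.

**Assumption 3.2 (Coupling).** $\mathsf{Var}(G(x)-G(y))\le v(\|x-y\|)$ for all $x,y$, where $v:[0,\infty)\to[0,4]$ is a given concave, nondecreasing function with $v(0)=0$. A jump at $0$ is allowed.

**Assumption 3.3 (Smoothness).** There are $\alpha\in(0,1]$, $M\ge1$ and a nondecreasing function $\rho:[2,\infty)\to[2,\infty)$ with $\rho(\omega)\ge\omega^{1+\alpha}$ such that every $g\in\mathcal G$ satisfies $\|g\|_\infty\le M$ and $\|g-g_\omega\|_\infty\le M/\rho(\omega)$ for all $\omega\ge2$.

**Assumption 3.4 (Richness).** $\mathcal G$ contains every function $x\mapsto\sum_kc_k\cos(z_kx_1)$ with $z_k\ge2$ and $\sum_k|c_k|\rho(z_k)\le1/M$.

When $v=4$ on $(0,\infty)$, Assumption 3.2 follows from Assumption 3.1. We call this the *uncoupled* case. Assumption 3.3 is global, unlike the local condition of Wang and Wang (2022). This restricts our upper bound and strengthens our lower bounds. Assumption 3.4 says that $\rho$ does not understate the smoothness of the class. Section 4 verifies both for Hölder and analytic balls.

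An *instance* is a pair $(H,G)$ satisfying Assumptions 3.1 and 3.2 with $g\in\mathcal G$. By (7), every point of $\Theta_\varepsilon$ gives an instance. Let $\mathsf{Cost}(\varepsilon,b)$ be the infimum of the worst-case cost over all estimators that satisfy

$$\mathsf{Var}(W)\le\varepsilon^2,\qquad |\mathbb E[W]-g(\mu)|\le b$$

on every instance. Estimators may depend on $\mathcal G$, $v$, $\varepsilon$ and $b$.

**Theorem 1.** *Under Assumptions 3.1–3.4, for all $0<\varepsilon\le1$ and $0\le b\le\varepsilon$,*

$$\mathsf{Cost}(\varepsilon,b)\asymp\varepsilon^{-2}\Lambda(\varepsilon,b)^2 .$$

*In particular, the two sides are infinite together. When they are finite, the upper bound is attained by averaging runs of Algorithm 1. The lower bound holds already on Gaussian instances.*

An infinite worst-case cost would still allow an estimator whose variance and cost are finite at each instance. The next theorem rules this out.

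**Theorem 2.** *Under Assumptions 3.1–3.4, suppose $\Lambda(1,0)=\infty$. For any estimator, the set of $(\mu,\theta)\in\Theta_1$ at which*

$$\mathbb E[N]<\infty,\qquad\mathbb E[W^2]<\infty,\qquad\mathbb E[W]=g^\theta(\mu)$$

*all hold is meagre. In particular, its complement is dense in $\Theta_1$.*

The proofs rest on two lemmas. The first controls the differences in Algorithm 1.

**Lemma 1.** *Under Assumptions 3.1–3.3:*

1. $\sum_{k=0}^{k_*}w_k\lesssim\Lambda(\varepsilon,b)$.
2. $\sum_{l\ge0}\mathbb E[\Delta_{k,l}]=d_k(\mu)$ *for every $k$.*
3. $\mathsf{Var}(\Delta_{0,0})\lesssim1/r_0$, *and* $\mathbb E[\Delta_{k,l}^2]\lesssim w_k^24^{-l}/r_k$ *for $(k,l)\neq(0,0)$.*

The second applies to every estimator.

**Lemma 2.** *Let $1\le k_1\le k_2<\infty$, and let $I\subset[0,1]$ be a closed interval with $\omega_{k_1}|I|\ge4$. Let $\mathcal B\subset\Theta_\varepsilon$ be a box in which $\mu$ ranges over $I$, $\theta_k$ ranges over $[0,a_k]$ for $k_1\le k\le k_2$, and the other coordinates are fixed. Suppose that throughout $\mathcal B$,*

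$$\mathbb E[W^2]\le V,\qquad \mathbb E[N]\le T,\qquad|\mathbb E[W]-g^\theta(\mu)|\le a_{k_2}/16 .$$

*Then, with an absolute constant $C$,*

$$\sum_{k=k_1}^{k_2}\sqrt{F_k}\le C\,|I|^{-1}\sqrt{VT}.$$

To see the idea, consider the term $\theta_k\cos(\omega_k\mu)$ of the target. Short runs cannot produce it, because their mean varies too slowly in $\mu$. Very long runs are too rare to produce it. It must therefore come from runs whose length lies in a particular window. Different frequencies have disjoint windows, so each uses its own share of the variance and of the cost.

*Proof of Theorem 1.* Write $\Lambda=\Lambda(\varepsilon,b)$.

*Upper bound.* Assume $\Lambda<\infty$. The weights in Step 1 have a sum of order one. Indeed, the weight of $(0,1)$ is $2^{-3/2}$, while $w_k\le3$ and $\kappa_{k+1}\ge2^{\alpha/2}\kappa_k$. By Lemma 1, one run of Algorithm 1 satisfies

$$
\mathsf{Var}(W)\lesssim\frac1{r_0}+\sum_{(k,l)\ne(0,0)}\frac{w_k^24^{-l}}{r_k\,p_{k,l}}\lesssim\frac1{r_0}\sum_{k\le k_*}\sum_{l\ge0}w_k2^{-l/2}\lesssim\varepsilon^2\Lambda,
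$$

$$
\mathbb E[N]\lesssim r_0+\sum_{(k,l)\ne(0,0)}p_{k,l}2^lr_k\lesssim r_0\sum_{k\le k_*}\sum_{l\ge0}w_k2^{-l/2}\lesssim\varepsilon^{-2}\Lambda .
$$

In particular $W$ is integrable, and $\mathbb E[W]=\sum_{k\le k_*}d_k(\mu)$. This sum equals $g(\mu)$ if $b=0$. Otherwise it equals $g_{\kappa_{k_*}}(\mu)$, which is within $b$ of $g(\mu)$. Averaging $O(\Lambda)$ independent runs reduces the variance to $\varepsilon^2$, at cost $O(\varepsilon^{-2}\Lambda^2)$.

*Lower bound.* Take an estimator that meets the bias and variance requirements, with cost at most $T<\infty$, on the Gaussian instances.

We first show that $\varepsilon\sqrt T\gtrsim1$. Let $c=1/(M\rho(2))$, so that $g(x)=c\cos(2x)$ belongs to $\mathcal G$. If $\varepsilon>c/4$, the claim follows from $T\ge1$. Otherwise choose $0<\delta\le\pi\varepsilon/c$ with $c\sin(2\delta)=4\varepsilon$, and compare $\mu=\pi/4$ with $\mu=\pi/4+\delta$. The two means of $W$ differ by at least $2\varepsilon$. The second moments are at most $2\varepsilon^2$ and $26\varepsilon^2$, and the divergence is at most $T\delta^2/2$. Hence (2) gives $T\ge1/(7\delta^2)$, which proves the claim.

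Next, (4) and (6) give

$$v(1/\omega_{k+1})\le F_k+4\omega_k/\omega_{k+1}\le F_k+4/\omega_k^2.$$

Group the terms of (1) into blocks of $J$ consecutive indices, and bound each term by the first one in its block. The first $k_0+2$ blocks contribute $O(1)$, so

$$
\Lambda\lesssim1+\sum_{k\ge1:\ \omega_{k+1}\le2/b}\sqrt{F_k}. \tag{8}
$$

By (7), $\mathbb E[W^2]\le\varepsilon^2+(2\varepsilon)^2=5\varepsilon^2$ on $\Theta_\varepsilon$. If $\omega_{k_2+1}\le2/b$, then (6) gives $a_{k_2}\ge\rho(\omega_{k_2})^{14}/\omega_{k_2+1}\ge16b$. Lemma 2 therefore applies with $I=[0,1]$, $k_1=1$ and any such $k_2$. It follows that the sum in (8) is $O(\varepsilon\sqrt T)$. Hence $\Lambda\lesssim1+\varepsilon\sqrt T\lesssim\varepsilon\sqrt T$. ∎

*Proof of Theorem 2.* By (8), $\sum_k\sqrt{F_k}=\infty$. For an integer $r\ge1$, let $E_r\subset\Theta_1$ be the set where $\mathbb E[N]\le r$, $\mathbb E[W^2]\le r$ and $\mathbb E[W]=g^\theta(\mu)$. We show that $E_r$ is closed and has empty interior.

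The density of the first $n$ steps, given in (11) below, is pointwise continuous in $(\mu,\theta)$. By Scheffé's lemma, expectations of bounded functions of these steps are continuous. Applying this to $\min\{N,n\}$ and $\min\{W^2,n\}\mathbf 1\{N\le n\}$ shows that the two moment bounds define a closed set. On that set,

$$\big|\mathbb E[W]-\mathbb E[W\mathbf 1\{N\le n,\ |W|\le n\}]\big|\le r/\sqrt n+r/n,$$

so $\mathbb E[W]$ is continuous there. Since $g^\theta(\mu)$ is also continuous, $E_r$ is closed.

A basic open set restricts only finitely many coordinates. So if $E_r$ had an interior point, it would contain boxes as in Lemma 2 with $I$ and $k_1$ fixed and $k_2$ arbitrarily large. The lemma would then give $\sum_{k\ge k_1}\sqrt{F_k}\le Cr/|I|$, a contradiction. Thus $\bigcup_rE_r$ is meagre, and its complement is dense by Baire's theorem. ∎

The two theorems identify exactly when the guarantees of Wang and Wang (2022, Theorem 1 and Corollary 1) extend to our setting.

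**Corollary 1.** *Under Assumptions 3.1–3.4, the following are equivalent.*

1. $\Lambda(1,0)<\infty$.
2. *For every $\varepsilon\in(0,1]$ there is an unbiased estimator with mean square error at most $\varepsilon^2$ and cost $O(\varepsilon^{-2})$, uniformly over instances. The constant may depend on $v$.*
3. *Some estimator is unbiased, with finite variance and finite cost, at every instance.*

*Proof.* Statement 1 implies Statement 2 by averaging $\lceil\varepsilon^{-2}\rceil$ copies of the estimator that Theorem 1 provides for variance $1$ and bias $0$. Statement 2 clearly implies Statement 3. Statement 3 implies Statement 1 by Theorem 2. ∎

## 4 Examples

### 4.1 Hölder functions

Let $s>1$ and let $\mathcal G$ be the unit ball of $C^s(\mathbb R^m)$. Thus the derivatives of order at most $\lceil s\rceil-1$ are bounded, and those of top order are Hölder continuous with exponent $s-\lceil s\rceil+1$.

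All moments of $K$ of positive order vanish, so Taylor's theorem gives $\|g-g_\omega\|_\infty\lesssim\omega^{-s}$. Also, $\cos(zx_1)$ has $C^s$ norm $O(z^s)$ for $z\ge2$. Hence Assumptions 3.3 and 3.4 hold with $\rho(\omega)=\omega^s$ and $M$ large enough. Here $\lambda_k=(2/\varepsilon)^{s^k}$, so in the uncoupled case

$$
\mathsf{Cost}(\varepsilon,b)\asymp\varepsilon^{-2}\Big(1+\log\frac{\log(2/b)}{\log(2/\varepsilon)}\Big)^2 .
$$

Reducing the bias to any fixed power of $\varepsilon$ therefore costs only a constant factor, although zero bias is unattainable at finite cost.

If $v(h)$ has order $(\log\log(1/h))^{-\gamma}$ as $h\to0$, the terms of (1) have order $k^{-\gamma/2}$. The statements of Corollary 1 then hold if and only if $\gamma>2$.

### 4.2 Analytic functions

Let $m=1$. Let $\mathcal G$ consist of the real functions that extend continuously to the strip $|\mathrm{Im}\,z|\le1$, with modulus at most $1$, and are holomorphic in its interior. We take $\rho(\omega)=e^\omega$.

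Assumption 3.4 holds because $|\cos(\omega z)|\le e^\omega$ on the strip. For Assumption 3.3, the Poisson formula for the strip writes $g$ as the convolution of $\mathrm{Re}\,g(\cdot+i)$ with a kernel whose Fourier transform is $1/\cosh z$. So $g-g_\omega$ is the convolution of the same bounded function with a kernel $\varphi$ satisfying

$$\hat\varphi(z)=(1-\hat K(z/\omega))/\cosh z .$$

This function and its derivative vanish for $|z|\le\omega$ and are $O(e^{-|z|})$. Hence $\|\varphi\|_{L^1}\lesssim\|\hat\varphi\|_{L^2}+\|\hat\varphi'\|_{L^2}\lesssim e^{-\omega}$, as required.

Now $\lambda_{k+1}=e^{\lambda_k}$, so in the uncoupled case

$$
\mathsf{Cost}(\varepsilon,b)\asymp\varepsilon^{-2}\big(1+\log^*(2/b)-\log^*(2/\varepsilon)\big)^2 .
$$

If $v(h)$ has order $(\log^*(1/h))^{-\gamma}$ as $h\to0$, the threshold is again $\gamma>2$.

### 4.3 Coupled Markov chains

Evaluating several test functions on the same pair of chains provides a natural coupling. Let $(Y_t)$ and $(Z_t)$ be coupled Markov chains with the same $\pi$-invariant kernel and the same initial law $\pi_0$. As in Jacob, O'Leary and Atchadé (2020), suppose that $Y_t=Z_{t-1}$ for all $t\ge\tau$.

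**Corollary 2.** *Suppose that $\pi_0\le C\pi$, that the law of $Y_t$ tends to $\pi$ in total variation, and that $\tau$ has a geometric tail. Let $p>2$ and let $f\in L^p(\pi)$ take values in $\mathbb R^m$. Let $\phi$ be jointly measurable with $\sup_x\|\phi(\cdot,x)\|_{L^p(\pi)}<\infty$. Assume that, for some $\gamma>2$ and all sufficiently small $\|x-y\|$,*

$$\|\phi(\cdot,x)-\phi(\cdot,y)\|^2_{L^p(\pi)}\le C\big(\log\log(1/\|x-y\|)\big)^{-\gamma}.$$

*If $g(x)=\mathbb E_\pi[\phi(X,x)]$ belongs to $C^s(\mathbb R^m)$ for some $s>1$, then $\mathbb E_\pi[\phi(X,\mathbb E_\pi[f])]$ has an unbiased estimator with finite variance and a finite expected number of Markov transitions.*

*Proof.* For $u\in L^p(\pi)$, put

$$\mathcal H(u)=u(Y_0)+\sum_{t\ge1}\big(u(Y_t)-u(Z_{t-1})\big).$$

By invariance, all marginal laws are at most $C\pi$. The inequalities of Minkowski and Hölder give

$$\|\mathcal H(u)\|_{L^2}\le C^{1/p}\|u\|_{L^p(\pi)}\Big(1+2\sum_{t\ge1}\mathbb P(\tau>t)^{1/2-1/p}\Big),$$

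and they show that the series converges in $L^2$. Its partial sums have mean $\mathbb E[u(Y_n)]$, which tends to $\mathbb E_\pi[u]$ by convergence in total variation and domination by $C\pi$.

Take $H=\mathcal H(f)$ and $G(x)=\mathcal H(\phi(\cdot,x))$, computed from independent pairs of chains. Since $\mathcal H$ is linear, rescaling $H$ and $G$ by constants puts us in the convergent case of Section 4.1. The number of pairs used by Algorithm 1 has finite mean and is chosen independently of the chains. Since $\mathbb E[\tau]<\infty$, the expected number of transitions is finite. ∎

For such chains, the corollary covers Example 3 whenever $\pi$ has a bounded Hölder continuous density and more than two moments.

## 5 Future works

Our lower bounds treat $G$ as a black box and charge for every evaluation. They do not cover a subroutine that returns an entire realization of $G$ at unit cost, or additional structure such as known likelihood ratios. It would be interesting to find the threshold in the first of these models.

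The upper bound assumes global smoothness of order greater than one, and it uses $\rho$ and $v$. A version that needs only local smoothness and adapts to both functions remains open. Finally, we have not optimized the constants, and we make no claim that Algorithm 1 is faster than simpler schemes at practical accuracies.

## A Proofs

### A.1 Auxiliary Lemmas

**Lemma 3.** *Under Assumption 3.3, for $g\in\mathcal G$, $2\le\omega\le\omega'$ and $j=0,1,2$,*

$$\|\nabla^j(g_{\omega'}-g_\omega)\|_\infty\lesssim(\omega')^j/\rho(\omega),\qquad\|\nabla g_\omega\|_\infty\lesssim1,\qquad\|\nabla^2g_\omega\|_\infty\lesssim\omega .$$

*Moreover, $g$ is Lipschitz with constant $O(1)$.*

*Proof.* Comparing Fourier transforms shows that $K_{2\omega'}*K_\omega=K_\omega$ whenever $\omega\le\omega'$. Hence $d=g_{\omega'}-g_\omega$ satisfies $\nabla^jd=(\nabla^jK_{2\omega'})*d$. Since $\|d\|_\infty\le2M/\rho(\omega)$, the first bound follows.

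For the second bound, halve $\omega$ repeatedly until it lies in $[2,4)$. At that frequency the gradient is $O(1)$. By the first bound, the successive differences contribute $O(\sum_{i\ge1}2^{-i\alpha})=O(1)$.

The third bound follows by differentiating $\nabla g_\omega=K_{2\omega}*\nabla g_\omega$. Finally, $g$ is the uniform limit of the uniformly Lipschitz functions $g_\omega$. ∎

The next lemma limits what $r$ evaluations of one copy of the noise can reveal about a cosine, however the points are placed.

**Lemma 4.** *Suppose $v\not\equiv0$. Let $\Sigma$ be the covariance matrix of the field (5) at distinct points $x_1,\dots,x_r$. Then $\Sigma$ is invertible, and for every $\omega>0$ the vector $\psi=(\cos(\omega x_i))_{i\le r}$ satisfies*

$$F([0,1/\omega])\;\psi^\top\Sigma^{-1}\psi\le8r .$$

*Proof.* Fix a nonzero $c\in\mathbb R^r$. Put $q_0=\|c\|^2$. For $L>0$, put

$$\Gamma_L(t)=\sum_ic_i\mathbf 1\{|t-x_i|\le L/2\},\qquad q_L=\frac1L\int\Gamma_L(t)^2dt=\sum_{i,j}c_ic_j\Big(1-\frac{|x_i-x_j|}L\Big)_+ .$$

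Then $c^\top\Sigma c=\frac14\int q_L\,F(dL)$. Each $q_L$ is positive, as one sees from the leftmost point with $c_i\ne0$. So $\Sigma$ is invertible.

For $0<L\le1/\omega$,

$$\int\Gamma_L(t)\cos(\omega t)\,dt=L\,\frac{\sin(\omega L/2)}{\omega L/2}\;c^\top\psi ,$$

and the square of the fraction is at least $1/2$. The support of $\Gamma_L$ has length at most $rL$, so the Cauchy–Schwarz inequality gives $(c^\top\psi)^2\le2rq_L$. This bound also holds at $L=0$. Integrating it over $[0,1/\omega]$ yields

$$F([0,1/\omega])\,(c^\top\psi)^2\le8r\,c^\top\Sigma c .$$

If $\psi\ne0$, take $c=\Sigma^{-1}\psi$. If $\psi=0$, there is nothing to prove. ∎

### A.2 Bounding $\mathbb E[\Delta_{k,l}^2]$

*Proof of Lemma 1.*

*Statement 1.* By (3), $\sum_i\kappa_i^{-\alpha/2}\lesssim1$. It remains to bound $\sum_{i<k_*}\sqrt{v(1/\kappa_i)}$.

Induction and (3) give $\kappa_i\ge\lambda_{\lfloor i/2\rfloor}$. So the indices with $\kappa_i\le2/b$ contribute at most $2\Lambda(\varepsilon,b)$. If $i<k_*$ and $\kappa_i>2/b$, then

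$$\kappa_i^{1+\alpha}\le\rho(\kappa_i)<M/b<M\kappa_i .$$

By (3), only $O(1)$ indices satisfy this, and each contributes at most $2$.

*Statement 2.* We have $\int K=1$ and $\int\nabla^jK=0$ for $j=1,2$. Therefore

$$\mathbb E[Q_j(x,\omega)]=\nabla^jg_\omega(x)-\mathbf 1\{j=0\}g(x),\qquad\text{and so}\qquad\mathbb E[D_{k,j}(x)]=\nabla^jd_k(x).$$

Define $\Phi_k(a)=d_k(a)+\nabla d_k(a)^\top(\mu-a)$, whose gradient is $\nabla^2d_k(a)(\mu-a)$. Then $\mathbb E[\Delta_{k,0}]=\mathbb E[\Phi_k(A_{r_k})]$. For $l\ge1$ and $n=2^lr_k$, we integrate out $D_{k,2}$, then $B_n$, then $U$, and obtain

$$\mathbb E[\Delta_{k,l}]=\mathbb E[\Phi_k(A_n)]-\mathbb E[\Phi_k(A_{n/2})].$$

A coordinate of $A_n$ is farther than $t/\sqrt n$ from the corresponding coordinate of $\mu$ only if three of the five means are. By Chebyshev's inequality, this has probability at most $10t^{-6}$. Hence

$$
\mathbb E\|A_n-\mu\|^4\lesssim n^{-2},\qquad\text{and also}\qquad\mathbb E\|B_n-\mu\|^2\le n^{-1}. \tag{9}
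$$

Since $|\Phi_k(a)-d_k(\mu)|\le\frac12\|\nabla^2d_k\|_\infty\|a-\mu\|^2$, the telescoping sum converges to $d_k(\mu)$.

*Statement 3.* Concavity gives $v(\|t\|/\omega)\le(1+\|t\|)v(1/\omega)$. Since $g$ is Lipschitz and $K$ is a Schwartz function,

$$
\mathbb E\|Q_j(x,\omega)\|^2\lesssim\omega^{2j}\big(v(1/\omega)+\omega^{-2}\big)\int\frac{\|\nabla^jK(t)\|^2}{q(t)}(1+\|t\|)^2dt\lesssim\omega^{2j}\big(v(1/\omega)+\omega^{-2}\big).
$$

Averaging $r_k\ge\kappa_k^2$ copies gives, for all $k$ and $j$,

$$\mathbb E\|D_{k,j}(x)-\nabla^jd_k(x)\|^2\lesssim\kappa_k^{2j-2}w_k^2 .$$

For $k\ge1$, Lemma 3 and (3) give $\|\nabla^jd_k\|_\infty\lesssim\kappa_k^j/\rho(\kappa_{k-1})\le\kappa_k^{j-1}w_k$. For $k=0$ and $j=1,2$, Lemma 3 gives $\|\nabla^jd_0\|_\infty\lesssim\kappa_0^{j-1}$. Thus

$$
\sup_x\mathbb E\|D_{k,j}(x)\|^2\lesssim\kappa_k^{2j-2}w_k^2\qquad\text{for }(k,j)\ne(0,0). \tag{10}
$$

Let $l\ge1$ and $n=2^lr_k$. The mean $B_n$ is independent of $(A_n,A_{n/2},U)$, and $\|X-\mu\|\le\|A_n-\mu\|+\|A_{n/2}-\mu\|$. By (9) and (10),

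$$
\mathbb E[\Delta_{k,l}^2]\lesssim\kappa_k^2w_k^2\;\mathbb E\big[\|A_n-A_{n/2}\|^2\|B_n-X\|^2\big]\lesssim\frac{\kappa_k^2w_k^2}{n^2}\le\frac{w_k^24^{-l}}{r_k}.
$$

For $l=0$ and $k\ge1$, the same two displays give $\mathbb E[\Delta_{k,0}^2]\lesssim w_k^2/\kappa_k^2+w_k^2/r_k\lesssim w_k^2/r_k$.

Finally, with $n=r_0$,

$$
\Delta_{0,0}-d_0(\mu)=\big[D_{0,0}(A_n)-d_0(A_n)\big]+\big[d_0(A_n)-d_0(\mu)\big]+D_{0,1}(A_n)^\top(B_n-A_n).
$$

By the bounds above, each of the three terms has second moment $O(1/r_0)$. ∎

### A.3 The multiscale information inequality

*Proof of Lemma 2.* We may assume $v\not\equiv0$, and we only consider indices $k$ with $F_k>0$. All constants in this proof are absolute.

*Step 1: the likelihood.* If a query repeats an earlier evaluation of the same copy at the same point, its answer is already known. We replace it by a dummy query that returns an independent $\mathsf N(0,1)$ variable, which the estimator ignores. We also append dummy queries after time $N$.

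Given the seed and the past, the answer $y_t$ at step $t$ is then Gaussian, and its variance is positive by Lemma 4. Given the seed, the first $n$ answers have Lebesgue density

$$
\prod_{t=1}^n\frac{e^{-e_t^2/2}}{\sqrt{2\pi}\,s_t},\qquad e_t=\frac{y_t-c_t}{s_t}-\mu\chi_t-\sum_k\theta_k\beta_{k,t}. \tag{11}
$$

The coefficients $c_t,s_t,\chi_t,\beta_{k,t}$ are functions of the seed and the past, and they do not involve $(\mu,\theta)$. Explicitly:

- For a draw of $H$, we have $c_t=0$, $s_t=1$, $\chi_t=1$ and $\beta_{k,t}=0$.
- For a dummy query, the same holds with $\chi_t=0$.
- For an evaluation at $x$ of a copy previously evaluated at points $x_i$, we have $\chi_t=0$. Let $\sum_ih_i\xi(x_i)$ and $s_t^2$ be the conditional mean and variance of $\xi(x)$ given the values $\xi(x_i)$. Then $c_t$ is the same linear combination of the earlier answers, and
$$\beta_{k,t}=\Big(\cos(\omega_kx)-\sum_ih_i\cos(\omega_kx_i)\Big)\Big/s_t .$$

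For a fixed history, $\beta_{k,t}$ is bounded in $k$, so (11) is continuous on $\Theta_\varepsilon$. Under the true parameter, each $e_t$ is standard normal and independent of the past. Define

$$
S_{k,n}=\sum_{t\le n}\beta_{k,t}e_t,\qquad \mathcal I_{k,n}=\sum_{t\le n}\beta_{k,t}^2,\qquad R_n=\sum_{t\le n}\chi_te_t .
$$

By the Cholesky factorization, the sum of $\beta_{k,t}^2$ over the evaluations of one copy equals the quantity $\psi^\top\Sigma^{-1}\psi$ of Lemma 4 with $\omega=\omega_k$. Summing over copies gives the pathwise bound

$$
\mathcal I_{k,n}\le8\min\{N,n\}/F_k. \tag{12}
$$

The process $\exp(zS_{k,n}-z^2\mathcal I_{k,n}/2)$ is a martingale with mean one, and similarly for $R_n$. So both variables are sub-Gaussian, and

$$
\|S_{k,n}\|_{L^4}\lesssim\sqrt{n/F_k},\qquad\|R_n\|_{L^4}\lesssim\sqrt n. \tag{13}
$$

Since $\chi_t\beta_{k,t}=0$, shifting $\mu$ by $\delta$ and $\theta_k$ by $z$ multiplies (11) by

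$$\exp\Big(\delta R_n+zS_{k,n}-\frac{\delta^2}2\sum_{t\le n}\chi_t-\frac{z^2}2\mathcal I_{k,n}\Big).$$

Let $Y$ be a square-integrable function of the seed and the first $n$ answers. The sub-Gaussian bounds and the Cauchy–Schwarz inequality justify differentiation under the expectation, which gives

$$
\partial_{\theta_k}\mathbb E[Y]=\mathbb E[YS_{k,n}],\qquad\partial_\mu\partial_{\theta_k}\mathbb E[Y]=\mathbb E[YS_{k,n}R_n]. \tag{14}
$$

*Step 2: isolating one frequency.* Let $\langle\cdot\rangle$ denote the uniform average over $\mathcal B$. For $k_1\le k\le k_2$ and a function $u$ on $\mathcal B$, put

$$
\mathcal L_ku=\Big\langle\cos(\omega_k\mu)\,\frac{u|_{\theta_k=a_k}-u|_{\theta_k=0}}{a_k}\Big\rangle .
$$

If $u$ is continuously differentiable in $\theta_k$, then $\mathcal L_ku=\langle\cos(\omega_k\mu)\,\partial_{\theta_k}u\rangle$.

For the target $u=g^\theta(\mu)$,

$$\mathcal L_ku=\langle\cos^2(\omega_k\mu)\rangle\ge\frac12-\frac1{2\omega_k|I|}\ge\frac38 .$$

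Since $a_{k_2}\le a_k$, the bias changes this value by at most $1/8$. Let $n_k=\lceil\sqrt{\omega_k}\rceil$ and $\Omega_k=\{n_k<N\le n_{k+1}\}$, and split $\mathbb E[W]$ into

$$
u_k^-=\mathbb E[W\mathbf 1\{N\le n_k\}],\qquad u_k^0=\mathbb E[W\mathbf 1_{\Omega_k}],\qquad u_k^+=\mathbb E[W\mathbf 1\{N>n_{k+1}\}].
$$

We obtain

$$
\tfrac14\le|\mathcal L_ku_k^-|+|\mathcal L_ku_k^0|+|\mathcal L_ku_k^+|. \tag{15}
$$

*Step 3: short runs.* Let $\varphi=\partial_{\theta_k}u_k^-$. By (13) and (14), both $|\varphi|$ and $|\partial_\mu\varphi|$ are $O(n_k\sqrt{V/F_k})$ on $\mathcal B$. Integration by parts in $\mu$ gives

$$
\Big|\frac1{|I|}\int_I\varphi\cos(\omega_k\mu)\,d\mu\Big|\le\frac1{\omega_k}\Big(\frac{2\sup|\varphi|}{|I|}+\sup|\partial_\mu\varphi|\Big).
$$

Since $n_k\le2\sqrt{\omega_k}$, it follows that

$$
\sqrt{F_k}\,|\mathcal L_ku_k^-|\lesssim|I|^{-1}\sqrt V\,\omega_k^{-1/2}. \tag{16}
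$$

*Step 4: long runs.* The Cauchy–Schwarz and Markov inequalities give $|u_k^+|\le\sqrt{VT/n_{k+1}}$. By (6), $\sqrt{n_{k+1}}\ge\rho(\omega_k)^4$. Using $a_k=\rho(\omega_k)^{-2}$ and $F_k\le4$, we get

$$
\sqrt{F_k}\,|\mathcal L_ku_k^+|\le4\sqrt{VT}\,\rho(\omega_k)^{-2}\le4\sqrt{VT}/\omega_k. \tag{17}
$$

*Step 5: runs inside the window.* By (14),

$$
\partial_{\theta_k}u_k^0=\mathbb E[W\mathbf 1_{\Omega_k}S_{k,n_{k-1}}]+\mathbb E\big[W\mathbf 1_{\Omega_k}(S_{k,n_{k+1}}-S_{k,n_{k-1}})\big].
$$

By Hölder's inequality and (13), the absolute value of the first term is at most

$$
\sqrt V\,\|S_{k,n_{k-1}}\|_{L^4}\,\mathbb P(N>n_k)^{1/4}\lesssim\sqrt{\frac{Vn_{k-1}}{F_k}}\Big(\frac T{n_k}\Big)^{1/4}\lesssim\frac{\sqrt{VT}}{\omega_{k-1}\sqrt{F_k}}.
$$

Here we used $T\ge1$, $n_{k-1}\le2\sqrt{\omega_{k-1}}$ and $n_k\ge\omega_{k-1}^8$.

For the second term, set $N_k=\min\{N,n_{k+1}\}\mathbf 1\{N>n_{k-1}\}$. The increment $\mathcal I_{k,n_{k+1}}-\mathcal I_{k,n_{k-1}}$ vanishes when $N\le n_{k-1}$, so by (12) it is at most $8N_k/F_k$. Orthogonality of martingale increments gives

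$$\mathbb E[(S_{k,n_{k+1}}-S_{k,n_{k-1}})^2]\le8\,\mathbb E[N_k]/F_k .$$

Applying the Cauchy–Schwarz inequality and combining the two terms, we obtain

$$
\sqrt{F_k}\,|\mathcal L_ku_k^0|\lesssim\frac{\sqrt{VT}}{\omega_{k-1}}+\Big\langle\sqrt{\mathbb E[W^2\mathbf 1_{\Omega_k}]\;\mathbb E[N_k]}\Big\rangle. \tag{18}
$$

*Step 6: summing over frequencies.* The events $\Omega_k$ are disjoint, so $\sum_k\mathbb E[W^2\mathbf 1_{\Omega_k}]\le V$.

We also have $\sum_kN_k\le4N$. Indeed, the terms with $n_{k+1}<N$ sum to at most $2N$, because $n_{k+1}\ge2n_k$. At most two further indices satisfy $n_{k-1}<N\le n_{k+1}$, and each contributes $N$.

By the Cauchy–Schwarz inequality, the last terms of (18) therefore sum to at most $2\sqrt{VT}$. Multiply (15) by $\sqrt{F_k}$, insert (16)–(18), and sum over $k$. Since $T\ge1$ and $|I|\le1$,

$$
\sum_{k=k_1}^{k_2}\sqrt{F_k}\lesssim\sqrt{VT}\Big(1+|I|^{-1}\sum_{k\ge0}\omega_k^{-1/2}\Big)\lesssim|I|^{-1}\sqrt{VT},
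$$

where the last step uses (6) and $\omega_0\ge4$. ∎
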